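# How Many Neighbours Does a Functional Conditional Mode Need? A Sharp Threshold for Gaussian Designs with Polynomial Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the best accuracy with which a conditional mode can be predicted at a new curve from the responses of its $k$ nearest neighbours. The mode is nondegenerate, and the covariate has a density, bounded above and below, with respect to a known Gaussian measure with eigenvalues $\lambda_j\sim c_0j^{-\alpha}$, $\alpha>1$. For Hölder smoothness $0<s\le2$ and $k=n^{\kappa+o(1)}$ neighbours in the Hilbert norm, the minimax rate jumps at an explicit exponent $\kappa_*(\alpha)\in(0,1)$. It is $(\log n)^{-s(\alpha-1)/2}$ for $0<\kappa<\kappa_*$. For $\kappa>\kappa_*$ it equals the faster rate available from the whole sample. Without smoothness in the covariate, and under a remainder condition on the eigenvalues, consistency for all laws of the model is possible if and only if $\log k\ge\kappa_*\log n-O(\sqrt{\log n})$. For Brownian motion, $\kappa_*=1-9\Gamma(1/4)^4/(512\pi)$. In the Hölder models, neighbours chosen by any single-index semi-metric attain the whole-sample rate for every $\kappa>0$, although no single-index structure is assumed.

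**Keywords:** Conditional mode, Functional data, k-Nearest Neighbours, Local linear estimation, Single functional index, Minimax risk, Phase transition.

## 1. Introduction

Nonparametric prediction from a curve usually rests on the responses attached to nearby curves; see Ferraty and Vieu [14]. The $k$-nearest neighbours (k-NN) method selects these curves by rank (Burba et al. [6]), and it has been combined with local linear smoothing to estimate the conditional density and mode (Chikr-Elmezouar et al. [9]).

Bouanani and Mohammedi [5] study this combination in the single functional index model of [13], with the aim of reducing the bias of the local constant fit. Their theory selects neighbours with a single-index semi-metric, whereas their simulation uses the $L^2$ distance. This raises two questions. How much can *any* fit extract from the $k$ selected responses? And does the answer depend on which of the two distances selects them?

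We answer both for Gaussian reference measures with polynomial spectrum. With the norm, below a critical power $n^{\kappa_*}$ no procedure improves on the usual bias order, which is the $s$-th power of the neighbourhood radius. Just above that power, the neighbours already give the rate of the entire sample (Theorem 4.1). The same exponent governs mere consistency, for which we find a necessary and sufficient condition on $k$ (Theorem 4.2). With a single-index semi-metric the jump in the rate disappears (Theorem 4.3). Thus, for $0<\kappa<\kappa_*$, the curves that are close in one direction are more informative than the curves that are close in norm.

Two lines of earlier work are closest. The first concerns estimators that may use all responses. Mas [19] gives lower bounds at a fixed curve; see also Chagny and Roche [8]. Integrated errors for Lipschitz maps are studied by Adcock et al. [1, 2] and Bizeul and Klartag [3], and sharp rates under product measures by Liu [18]. We do not claim the unrestricted rate as a contribution, and prove it only to be self-contained. The second line concerns local averages. In Euclidean space, an arbitrarily slowly growing $k$ gives consistent regression (Stone [23]). Ball averages and the ordinary k-NN rule can fail for certain Gaussian measures (Preiss [20], Preiss et al. [21], Cérou and Guyader [7]), and Györfi et al. [15] give sufficient conditions for consistency. Our lower bounds concern every function of the selected responses, and they are matched by estimators. To our knowledge the threshold is new.

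The mechanism is that nearest neighbours in norm are atypical curves, on which a certain quadratic form is too small. Related effects are known as hubness [22] and, for random codebooks, as natural type selection [24]. The exponent $\kappa_*$ compares the cost of finding some curve near the query, known from Dereich [11] and Dereich and Lifshits [12], with the cost of finding a typical one. The latter is computed from the Gaussian entropic transport plan [16].

Section 2 defines the model and the estimators, and Section 3 lists the hypotheses. Section 4 states the theorems and reduces them to five lemmas. Section 5 treats Brownian covariates. The lemmas are proved in Section 6.

## 2. Model and estimators

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. in $H\times\mathbb R$, where $H$ is a separable Hilbert space. Let $\gamma$ be a centred Gaussian measure on $H$. Its covariance $\mathcal C$ has an orthonormal eigenbasis $(e_j)$ and positive nonincreasing eigenvalues $\lambda_j\sim c_0j^{-\alpha}$. We write $x_j=\langle x,e_j\rangle$ and $\xi_j=x_j/\sqrt{\lambda_j}$, and use $\xi_j'$ for a second point $x'$.

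The pair $(X,Y)$ has density $G(x,y)=p(x)g(y|x)$ with respect to $\gamma\otimes dy$, where $g$ is the conditional density. The target is the maximiser $\mu(x)$ of $g(\cdot|x)$ on $S=[-1,1]$.

Let $N_k(x)$ be the index set of the $k$ covariates nearest to $x$. Distances are measured by the norm, except in Theorem 4.3, which uses $d_\theta(x,x')=|\langle x-x',\theta\rangle|$. An estimator $\hat\mu(x)$ is **$k$-local** if it is a measurable function of $x$, of all the covariates $X_1,\dots,X_n$, and of $(Y_i)_{i\in N_k(x)}$. This covers k-NN local constant, linear and polynomial fits with a given $k$ and bandwidth.

Put $\beta=1/\alpha$ and

$$A_1=\frac{(1+\beta)\pi}{2\sin\pi\beta},\qquad A_2=\frac{\Gamma(1-\beta/2)\Gamma(\beta)}{2(1-\beta)\Gamma(1+\beta/2)},\qquad \kappa_*=1-\Big(\frac{A_1}{A_2}\Big)^{\alpha/(\alpha-1)}.\tag{2.1}$$

Section 6 shows that $0<\kappa_*<1$.

**Scales.** For $t>0$ let $z_j=t\lambda_j$, $d=(c_0t)^\beta$ and $\rho_j=\rho(z_j)$, where $\rho(z)\in(0,1)$ solves $\rho/(1-\rho^2)=z$. For $b>0$, let $t_i(b)$ be the value of $t$ for which $(1-\beta)A_id=b\log n$. Define radii by

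$$R(a)^2=2\beta c_0A_1^\alpha\Big(\frac{1-\beta}{a\log n}\Big)^{\alpha-1},\qquad a>0.$$

Substitution gives

$$\tfrac t2R(b)^2=\beta A_1d\ \text{ if }t=t_1(b),\qquad \tfrac t2R((1-\kappa_*)b)^2=\beta A_2d\ \text{ if }t=t_2(b).\tag{2.2}$$

**Two transition densities with respect to $\gamma$.** The first is the normalised Gaussian kernel

$$q(x,x')=\exp\{\Lambda(x)-\tfrac t2\|x-x'\|^2\},\qquad \Lambda(x)=\frac12\sum_j\Big[\log(1+z_j)+\frac{z_j\xi_j^2}{1+z_j}\Big].$$

Under $q(x,\cdot)\gamma$, the $\xi_j'$ are independent normal variables with mean $z_j\xi_j/(1+z_j)$ and variance $1/(1+z_j)$. The second is the Mehler kernel, defined for $u\ge1$ by

$$M_u(x,x')=\prod_j(1-\rho_j^{2u})^{-1/2}\exp\Big\{\frac{2\rho_j^u\xi_j\xi_j'-\rho_j^{2u}(\xi_j^2+\xi_j'^2)}{2(1-\rho_j^{2u})}\Big\}.$$

The product converges because $\rho_j\le t\lambda_j$. Under $M_u\,\gamma\otimes\gamma$, the pairs $(\xi_j,\xi_j')$ are independent standard bivariate normal with correlation $\rho_j^u$. In particular, both marginals are $\gamma$.

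**Estimators.** Given weights $W$, a kernel $\delta$ and a bandwidth $h$, let $\hat\mu(x)$ be the smallest maximiser on $S$ of

$$\hat G(x,y)=\frac1{nh}\sum_{i\in N_k(x)}W(x,X_i)\,\delta\Big(\frac{y-Y_i}h\Big).\tag{2.3}$$

The unknown factor $p(x)$ does not affect the mode, so no denominator is needed. For $k=n^{\kappa+o(1)}$ we use two choices of $W$.

*Local linear weights, for $\kappa>0$.* Fix $1-\kappa<a<b<1$ and $t=t_1(b)$. Let $J=0$ if the smoothness $s$ is at most $1$, and $J=\lceil\log^2n\rceil$ otherwise. Set

$$W^{(1)}=q\,\Phi\,\mathbf 1\{q\le n^{(1+b)/2},\ \|x-x'\|\le R(a)\},\qquad \Phi=1+\sum_{j\le J}\xi_j\Big(\xi_j'-\frac{z_j\xi_j}{1+z_j}\Big).$$

*Balanced weights, for $\kappa>\kappa_*$.* Fix $b<1$ and $a$ with $1-\kappa<a<(1-\kappa_*)b$, and take $t=t_2(b)$. Fix a positive integer $\nu$ with $1+2/\nu\le((1-\kappa_*)b/a)^{\alpha-1}$. Let $m=\lceil\tau\log n\rceil$ and $N=\nu m$, where $\tau>0$ is a small constant chosen in Section 6. Define $\omega_0,\dots,\omega_m$ by

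$$\sum_{l=0}^m\omega_lz^{N+l}=z^N\sum_{i=0}^m\binom{N+i-1}{i}(1-z)^i.\tag{2.4}$$

Such polynomials are familiar from wavelet filters [10]. Set

$$W^{(2)}=\sum_{l=0}^m\omega_lM_{1+l/N}\,\mathbf 1\{M_{1+l/N}\le n^{(1+b)/2},\ \|x-x'\|\le R(a)\}.$$

These weights do not depend on $s$.

## 3. Hypotheses and notations

Let $[f]_s=\sup_{x\ne x'}\|f(x)-f(x')\|/\|x-x'\|^s$. For a real Borel function $f$, put

- $|f|_0=\sup|f|$;
- $|f|_s=\sup|f|+[f]_s$ for $0<s\le1$;
- $|f|_s=\sup|f|+\sup\|\nabla f\|+[\nabla f]_{s-1}$ for $1<s\le2$.

The norm of $L^2(\gamma)$ is $\|\cdot\|_\gamma$, and $\mathcal B(x,R)$ is the closed ball. Positive constants $c,C$ do not depend on $n$ or on the law within the model. An event holds *w.h.p.* if its complement has probability $O(n^{-c})$ for some $c>0$. Fix $B\ge10$.

**(H1) On the reference measure.** The measure $\gamma$ is known, and $\lambda_j\sim c_0j^{-\alpha}$ with $\alpha>1$.

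**(H1′) On the remainder (Theorem 4.2 only).** In addition, $\lambda_j=c_0j^{-\alpha}(1+O(j^{-1/2}))$.

**(H2) On the regularity.** We have $1/B\le p\le B$. The function $G$ is twice continuously differentiable in $y$, and $|\partial_y^lG(\cdot,y)|_s\le B$ for $l=1,2$ and all $y$.

**(H3) On the mode.** For all $x$ and all $y\in S$, $\ g(\mu(x)|x)-g(y|x)\ge(y-\mu(x))^2/B$.

**(H4) On the smoothing in $y$.** In (2.3), $\delta$ is a $C^2$ probability density supported in $[-1,1]$, and $h=(\log n)^{-\alpha-1}$.

Let $\mathcal P_s$ be the class of laws satisfying (H2) and (H3). With $\varphi$ the standard normal density, it contains the *location models*

$$G(x,y)=\varphi(y-f(x)),\qquad |f|_s\le1/2,\tag{3.1}$$

in which $X\sim\gamma$ and $\mu=f$. Indeed, the first four derivatives of $\varphi$ are bounded by $1.2$, and $\varphi(0)-\varphi(u)\ge u^2/10$ for $|u|\le3/2$. Finally, put

$$\mathcal R_n(k)=\inf_{\hat\mu\ k\text{-local}}\ \sup_{\mathcal P_s}\ \big(\mathbb E(\hat\mu(X)-\mu(X))^2\big)^{1/2},$$

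$$r_n=(\log n)^{-s(\alpha-1)/2},\qquad r_n^*=(\log n)^{-(s\alpha+\min(s,1))/2},\qquad \ell_n=\sqrt{\log n}.$$

## 4. Main Results

**Theorem 4.1.** *Assume (H1), $0<s\le2$ and $\log k/\log n\to\kappa$. For neighbours in the norm,*

$$\mathcal R_n(k)\asymp\begin{cases}r_n&\text{if }0<\kappa<\kappa_*,\\ r_n^*&\text{if }\kappa_*<\kappa\le1.\end{cases}$$

*Under (H4), these rates are attained with the weights $W^{(1)}$ and $W^{(2)}$ respectively.*

**Theorem 4.2.** *Assume (H1) and (H1′), and let $1\le k_n\le n$ be any sequence. For neighbours in the norm, there exist $k_n$-local estimators with $\hat\mu(X)-\mu(X)\to0$ in probability under every law in $\mathcal P_0$ if and only if*

$$\liminf_{n\to\infty}\frac{\log k_n-\kappa_*\log n}{\sqrt{\log n}}>-\infty.\tag{4.1}$$

**Theorem 4.3.** *Assume (H1), $0<s\le2$ and $\log k/\log n\to\kappa\in(0,1]$. For any fixed $\theta\in H\setminus\{0\}$ and neighbours in $d_\theta$, we have $\mathcal R_n(k)\asymp r_n^*$.*

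The proofs rest on five lemmas. Each assumes (H1), and in each the query $X$ has law $\gamma$. We denote by $\tilde G$ the sum (2.3) extended to all $i\le n$, and by $\tilde\mu$ its smallest maximiser on $S$.

**Lemma 4.1.**

(a) *For $a,\varepsilon>0$, w.h.p. $n^{-a-\varepsilon}\le\gamma(\mathcal B(X,R(a)))\le n^{-a+\varepsilon}$.*

(b) *Under (H1′), if $a_n\to a>0$, then for all $y>0$*
$$\limsup_n\mathbb P\big(|\log\gamma(\mathcal B(X,R(a_n)))+a_n\log n|>y\ell_n\big)\le C/y^2,$$
*where $C$ depends only on $a$ and $\gamma$.*

**Lemma 4.2.** *Let the $X_i$ have law $\gamma$.*

(a) *Let $\log k/\log n\to\kappa<1$, $0<s\le2$ and $\varepsilon>0$. There are functions $f_n$ with $|f_n|_s\le1/2$ such that, with probability tending to one,*
$$f_n(X)\ge cr_n\quad\text{and}\quad\#\{i\in N_k(X):f_n(X_i)\ne0\}\le n^{(\kappa-\kappa_*)/(1-\kappa_*)+\varepsilon}.$$

(b) *Assume (H1′) and that (4.1) fails. Along a subsequence, there are Borel sets $T_n$ with $\gamma(T_n)\to1$ and $\mathbb P(X_i\in T_n\text{ for some }i\in N_k(X))\to0$.*

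**Lemma 4.3.** *Assume (H4) and $0<s\le2$. Let the pairs $(X_i,Y_i)$ be independent of each other and of $X$. Suppose that they have densities $G_i$, of class $C^2$ in $y$, with $\int G_i\,dy\le B^2$ and $|\partial_y^lG_i(\cdot,y)|_s\le B^2$ for $l=1,2$. Put $\bar G=n^{-1}\sum_iG_i$. Then*
$$\mathbb E\sup_{y\in S}|\partial_y\tilde G(X,y)-\partial_y\bar G(X,y)|^2$$
*is $O(r_n^2)$ for $W^{(1)}$ and $O(r_n^{*2})$ for $W^{(2)}$.*

**Lemma 4.4.** *Under (H1′) and (4.1), there are weights $0\le W\le2ne^{-\ell_n}$ such that:*

(i) *$\int W(x,\cdot)\,d\gamma\in\{0,1\}$, and this integral equals $1$ at $x=X$ with probability tending to one;*

(ii) *$W(x,\cdot)$ vanishes outside an open or closed ball centred at $x$ of mass at most $(k/n)e^{-\ell_n}$;*

(iii) *$\mathbb E\int W(X,x')(f(x')-f(X))^2\gamma(dx')\to0$ for every bounded Borel $f$.*

**Lemma 4.5.** *For $0<s\le2$, every estimator has worst-case root mean squared error at least $cr_n^*$ over the models (3.1).*

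We also need two elementary inequalities. Let $\eta\ge1/B$ and $\Delta=\tilde G(X,\cdot)-\eta G(X,\cdot)$. By (H2), (H3) and the definition of $\tilde\mu$, we have $\eta B^{-2}(\tilde\mu-\mu)^2\le\Delta(\tilde\mu)-\Delta(\mu)$. Hence

$$|\tilde\mu(X)-\mu(X)|\le B^3\sup_S|\partial_y\tilde G-\eta\,\partial_yG|.\tag{4.2}$$

Let $G_h$ be the convolution of $G$ in $y$ with $h^{-1}\delta(\cdot/h)$. Since $|\partial_yG_h-\partial_yG|\le Ch$, the one-dimensional Sobolev inequality gives

$$\sup_S|\partial_y\tilde G-\partial_yG|^2\le Ch^2+C\sum_{l=1}^2\int_S(\partial_y^l\tilde G-\partial_y^lG_h)^2\,dy.\tag{4.3}$$

**Proof of Theorem 4.1.** *Upper bounds.* We have $a>1-\kappa$ and $p\le B$. By Lemma 4.1(a) and Markov's inequality, w.h.p. the ball $\mathcal B(X,R(a))$ contains at most $k$ covariates. On that event $\hat\mu(X)=\tilde\mu(X)$, and elsewhere the error is at most $2$. Lemma 4.3 and (4.2) with $\eta=1$ give both bounds.

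*Lower bounds.* For $\kappa>\kappa_*$, apply Lemma 4.5. For $\kappa<\kappa_*$, choose $\varepsilon$ so that the exponent in Lemma 4.2(a) is negative. Couple the location models with $f=0$ and $f=f_n$ by using the same covariates and the same errors. With probability tending to one, the $k$ selected responses coincide while the two modes at $X$ differ by at least $cr_n$. A $k$-local estimator then returns the same value in both models. Its two mean squared errors therefore sum to at least $(1-o(1))c^2r_n^2/2$. ∎

**Proof of Theorem 4.2.** Suppose that (4.1) fails. Thin the subsequence in Lemma 4.2(b) so that the intersection $T$ of the sets $T_n$ has $\gamma(T)\ge1/2$. Couple the two fixed location models $f=0$ and $f=\frac12\mathbf 1_T$ as above. Along the subsequence the two estimates agree with probability tending to one, while the modes differ by $1/2$ when $X\in T$. So the estimator is inconsistent under one of these two laws.

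Now suppose that (4.1) holds, and use the weights of Lemma 4.4 in (2.3), with (H4). By (ii) and Markov's inequality, $\hat\mu(X)=\tilde\mu(X)$ with probability tending to one. Given $X$, the variance of $\partial_y^l\tilde G(X,y)$ is at most $Ch^{-6}e^{-\ell_n}$, which tends to zero. On the event in (i), Jensen's inequality bounds its squared bias relative to $\partial_y^lG_h$, integrated over $S$, by

$$\int_{-2}^2\int W(X,x')\big(\partial_y^lG(x',y)-\partial_y^lG(X,y)\big)^2\gamma(dx')\,dy.$$

This tends to zero in mean, by (iii), $p\le B$ and dominated convergence. Inequalities (4.2) and (4.3) complete the proof. ∎

**Proof of Theorem 4.3.** The lower bound is Lemma 4.5. For the upper bound, write $X=Uv+X^\circ$, where $U=\langle X,\theta\rangle$ and $v=\mathcal C\theta/\langle\mathcal C\theta,\theta\rangle$. Decompose each $X_i$ in the same way.

Under $\gamma$, the variables $U$ and $X^\circ$ are independent, and $X^\circ$ has a nondegenerate Gaussian law $\gamma^\circ$ on $\theta^\perp$. Its covariance is $\mathcal C$ minus a positive operator of rank one, so its $j$-th eigenvalue lies in $[\lambda_{j+1},\lambda_j]$. Thus $\gamma^\circ$ satisfies (H1).

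Condition on $U,U_1,\dots,U_n$, and retain the $k'=\min(k,\lfloor\sqrt n\rfloor)$ nearest neighbours in $d_\theta$. The retained pairs $(X_i^\circ,Y_i)$ are independent, with densities

$$G_i(x^\circ,y)=\frac{G(U_iv+x^\circ,y)}{p^\circ(U_i)},\qquad p^\circ(u)=\int p(uv+x^\circ)\,\gamma^\circ(dx^\circ)\in[1/B,B].$$

The query $X^\circ$ is independent of them and has density at most $B^2$ with respect to $\gamma^\circ$. Form $\tilde G$ from all retained pairs, with the balanced weights for $\gamma^\circ$, sample size $k'$ and exponent $1$. Since $\log k'\asymp\log n$, Lemma 4.3 gives an error of order $r_n^*$ relative to $\partial_y\bar G$. If $\eta\ge1/B$ is the average of the retained $1/p^\circ(U_i)$, then

$$|\partial_y\bar G(X^\circ,y)-\eta\,\partial_yG(X,y)|\le C\max_i|U_i-U|^{\min(s,1)}.$$

W.h.p. $U^2\le\frac14\langle\mathcal C\theta,\theta\rangle\log n$. In that case the expected number of $U_i$ within $n^{-1/4}$ of $U$ is at least $cn^{5/8}$. By Chebyshev's inequality, w.h.p. all retained indices satisfy $|U_i-U|\le n^{-1/4}$. Now apply (4.2). ∎

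**Remark 4.1.** Increasing $k$ is not sufficient by itself. For every $\kappa<1$, Lemma 4.2(a) shows that only a fraction $O(n^{-c})$ of the neighbours in norm distinguish $f_n$ from $0$. Consider a linear smoother $\sum_{i\in N_k(X)}W_iY_i$ whose weights depend on the covariates and satisfy $\max|W_i|\le n^{o(1)}/k$. Its values in the two coupled models differ by $O_P(n^{-c})$, so its worst-case error is at least $cr_n$ on both sides of the threshold.

## 5. Example: Brownian covariates

For Wiener measure on $L^2[0,1]$ we have $\lambda_j=\pi^{-2}(j-\frac12)^{-2}$, so (H1′) holds with $\alpha=2$. Here $A_1=3\pi/4$ and $A_2=\Gamma(3/4)\sqrt\pi/\Gamma(5/4)$. The reflection formula gives

$$\kappa_*=1-\frac{9\,\Gamma(1/4)^4}{512\,\pi}\approx0.0332.$$

The minimax rates for $k=n^{\kappa+o(1)}$ are as follows.

| Neighbours | $s=1$ | $s=2$ |
|---|---|---|
| $L^2$ norm, $0<\kappa<\kappa_*$ | $(\log n)^{-1/2}$ | $(\log n)^{-1}$ |
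| $L^2$ norm, $\kappa>\kappa_*$ | $(\log n)^{-3/2}$ | $(\log n)^{-5/2}$ |
| $d_\theta$, any $\kappa>0$ | $(\log n)^{-3/2}$ | $(\log n)^{-5/2}$ |

The last row includes $\theta=e_1$, the population version of the index chosen in [5], whether or not the response is related to that direction.

## 6. Appendix

### 6.1. Preliminaries

Put

$$a_1(z)=\tfrac12\log(1+z)+\frac z{2(1+z)},\qquad a_2(z)=-\tfrac12\log(1-\rho^2)+\frac\rho{1+\rho},\qquad \rho=\rho(z).$$

Differentiation gives $a_2'(z)=1-\rho$, so that $za_2'(z)=\rho/(1+\rho)$.

Let $F$ be continuous with $|F(z)|\le C\min(z^{\beta'},z^{\beta''})$ for some $0\le\beta'<\beta<\beta''$. As $t\to\infty$, we have $z_{\lceil vd\rceil}\to v^{-\alpha}$ and $z_{\lceil vd\rceil}\le Cv^{-\alpha}$. Dominated convergence therefore gives

$$\frac1d\sum_jF(z_j)\to\int_0^\infty F(v^{-\alpha})\,dv=\beta\int_0^\infty F(z)z^{-\beta-1}dz.\tag{6.1}$$

For $F=a_i$ the limit is $\int a_i'(z)z^{-\beta}dz$, by parts. For $F=za_i'$ it is $\beta$ times that number. Beta integrals give

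$$\int_0^\infty\frac{z^{-\beta}}2\Big[\frac1{1+z}+\frac1{(1+z)^2}\Big]dz=A_1,\qquad \int_0^1\Big(\frac{1-\rho^2}\rho\Big)^\beta\frac{\rho\,d\rho}{1-\rho^2}=(1-\beta)A_2.$$

The second integral is the limit for $F=a_2-za_2'=-\frac12\log(1-\rho^2)$. Hence

$$\sum_ja_i(z_j)=A_id+o(d),\qquad \sum_jz_ja_i'(z_j)=\beta A_id+o(d).\tag{6.2}$$

Under (H1′) both remainders are $O(\sqrt d)$. Indeed, all four functions satisfy $|zF'(z)|\le C\min(1,z)$. Replacing $z_j$ by $(d/j)^\alpha$ thus changes each sum by at most $C\sum_jj^{-1/2}\min(1,(d/j)^\alpha)=O(\sqrt d)$. Replacing the resulting sum by its integral costs $O(\log d)$.

The Kullback–Leibler divergence of the law of $(\xi_j,\xi_j')$ under $M_1$ from its law under $q$ is

$$-\tfrac12\log(1-\rho_j^2)+z_j(1-\rho_j)-a_1(z_j)=a_2(z_j)-a_1(z_j).$$

These laws differ, since under $q$ the variance of $\xi_j'$ is $1-z_j/(1+z_j)^2<1$. So $a_2>a_1$ on $(0,\infty)$, which gives $A_2>A_1$ and $0<\kappa_*<1$.

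Write $Z\approx v$ if, for each $\varepsilon>0$, w.h.p. $|Z-v|\le\varepsilon\log n$. Let $\zeta_j$ be independent standard normal variables. Bernstein's inequality gives $\sum b_j(\zeta_j^2-1)\approx0$ whenever $\sup|b_j|\le C$ and $\sum b_j^2\le C\log n$. Such a sum also has variance $O(\log n)$. All the quadratic forms below meet these conditions, by (6.1).

Under $q\,\gamma\otimes\gamma$, the variable $\frac t2\|X-X'\|^2$ has the law of $\sum z_ja_1'(z_j)\zeta_j^2$. So, for $t=t_1(b)$,

$$\Lambda(X)\approx A_1d,\qquad \tfrac t2\|X-X'\|^2\approx\tfrac t2R(b)^2,\qquad \log q(X,X')\approx b\log n.\tag{6.3}$$

Under $M_u\,\gamma\otimes\gamma$, let $\zeta_j^\pm$ be the standardised versions of $\xi_j\pm\xi_j'$. They are independent, and

$$\log M_u=\sum_j\Big[-\tfrac12\log(1-\rho_j^{2u})+\tfrac12\rho_j^u\big((\zeta_j^+)^2-(\zeta_j^-)^2\big)\Big],\qquad \tfrac t2\|X-X'\|^2=\sum_jz_j(1-\rho_j^u)(\zeta_j^-)^2.$$

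We have $\rho^u\le\rho$ and $1-\rho^u\le u(1-\rho)$. So, for $t=t_2(b)$ and each $\varepsilon>0$, w.h.p.

$$M_u(X,X')\le n^{b+\varepsilon},\qquad \|X-X'\|^2\le(u+\varepsilon)R((1-\kappa_*)b)^2.\tag{6.4}$$

The bound on the exceptional probability is uniform in $u\in[1,2]$.

### 6.2. Proof of Lemma 4.1

(a) Take $t=t_1(a)$. Since $q(x,\cdot)$ integrates to one,

$$\log\gamma(\mathcal B(X,R(a)))\le\tfrac t2R(a)^2-\Lambda(X)\approx-a\log n.$$

For the reverse bound, take $t=t_1(a+\varepsilon/3)$. By (6.3), the event
$$E=\{\|x-x'\|\le R(a),\ q\le n^{a+2\varepsilon/3}\}$$
holds w.h.p. under $q\,\gamma\otimes\gamma$. By Markov's inequality, w.h.p. $\int(q\mathbf 1_E)(X,\cdot)\,d\gamma\ge1/2$. On that event the ball has mass at least $n^{-a-2\varepsilon/3}/2$.

(b) Repeat the argument with $a=a_n$ and $\varepsilon=y/\ell_n$. The means in (6.3) are now accurate to $O(\ell_n)$, and the variances are $O(\ell_n^2)$. In the reverse bound, (2.2) gives $\frac t2R(a_n)^2\ge\beta A_1d+cy\ell_n$. Chebyshev's inequality bounds each exceptional probability by $C/y^2$ for large $y$. Enlarging $C$ covers all $y$. ∎

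### 6.3. Proof of Lemma 4.2

Given $a>0$, put $b=a/(1-\kappa_*)$, $t=t_2(b)$ and $R=R(a)$. Define

$$V(x)=\sum_j\frac{\rho_j}{1+\rho_j}\xi_j^2=t\sum_j(1-\rho_j)x_j^2,\qquad v=\mathbb EV(X),\qquad I=-\tfrac12\sum_j\log(1-\rho_j^2).$$

The relation $\rho_j/(1-\rho_j^2)=t\lambda_j$ gives the key identity

$$\log M_1(x,x')=I-\tfrac t2\|x-x'\|^2+\tfrac12V(x)+\tfrac12V(x').$$

By (2.2) and (6.2), the quantity $\epsilon_n=|I-b\log n|+|v-\frac t2R^2|$ is $o(\log n)$, and it is $O(\ell_n)$ under (H1′). Let $T(\Delta)=\{V\ge v-\Delta\}$. Since $M_1(x,\cdot)$ integrates to one,

$$\gamma\big(T(\Delta)\cap\mathcal B(x,R)\big)\le n^{-b}e^{\Delta+\epsilon_n}\qquad\text{for all }x\in T(\Delta).\tag{6.5}$$

(a) Choose $0<a<1-\kappa$ so close to $1-\kappa$ that $1-b<(\kappa-\kappa_*)/(1-\kappa_*)+\varepsilon/3$. By Lemma 4.1(a) and Chebyshev's inequality, with probability tending to one all $k$ neighbours lie in $\mathcal B(X,R)$.

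Fix $\eta\in(0,1/4)$ with $2\eta v\le(\varepsilon/3)\log n$ for large $n$. W.h.p. $V(X)\ge(1-\eta)v$. By (6.5) and Markov's inequality, with probability tending to one at most $n^{1-b+2\varepsilon/3}$ covariates lie in $T(2\eta v)\cap\mathcal B(X,R)$.

Let $\chi$ be a smooth function that vanishes on $(-\infty,1-2\eta]$ and equals $1$ on $[1-\eta,\infty)$. Put $f_n=cR^s\chi(V/v)$. We can write $V(x)/v=\|Ax\|^2$ with $\|A\|^2\le t/v\le3/R^2$. The function $\chi(\|\cdot\|^2)$ and its first two derivatives are bounded, so $|\chi(V/v)|_s\le CR^{-s}$. Hence $|f_n|_s\le1/2$ for small $c$. Finally, $f_n$ vanishes outside $T(2\eta v)$, and w.h.p. $f_n(X)=cR^s\asymp r_n$.

(b) Along a subsequence, $\log k\le\kappa_*\log n-y_n\ell_n$, where $y_n\to\infty$ and $y_n=o(\ell_n)$. Take

$$a=1-\kappa_*+\frac{y_n}{2\ell_n},\qquad T_n=T(y_n\ell_n/4).$$

By Lemma 4.1(b), $n\gamma(\mathcal B(X,R))/k\to\infty$ in probability. So the ball contains all $k$ neighbours with probability tending to one. Since $\operatorname{Var}V(X)=O(\ell_n^2)$, we have $\gamma(T_n)\to1$. Moreover $b\log n\ge\log n+y_n\ell_n/2$. For $x\in T_n$, (6.5) therefore gives

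$$n\,\gamma(T_n\cap\mathcal B(x,R))\le\exp\{-y_n\ell_n/4+O(\ell_n)\}\to0.\qquad∎$$

### 6.4. Proof of Lemma 4.3

Let $\mathcal T$ be the integral operator, with respect to $\gamma$, whose kernel is $W$ with the indicators removed. Fix $y$ and $l\in\{1,2\}$, and put $f=\partial_y^l\bar G_h(\cdot,y)$, so that $|f|_s\le B^2$. Inequality (4.3) also applies to $\bar G$, and $h\le r_n^*$. It is therefore enough to bound $\partial_y^l\tilde G-\mathcal Tf$ and $\mathcal Tf-f$ in mean square, uniformly in $y$.

**Step 1: sampling and truncation.** Consider one term $\mathsf q\,\Phi\,\mathbf 1_E$ of the weights. Here $\mathsf q$ is $q$ or $M_u$, with $\Phi=1$ in the second case, and $E$ is the truncation set. Let $\pi=\mathsf q\,\gamma\otimes\gamma$.

By (6.3), (6.4) and the choices of $a,b,\nu$, we have $\pi(E^c)\le Cn^{-c}$, with $c$ independent of $\tau$. Given $X$, the variable $\Phi-1$ is centred normal with variance at most $\sum_{j\le J}\xi_j^2$. Hence $\mathbb E_\pi\Phi^4\le C(1+J)^2$.

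The response factors $h^{-1-l}\delta^{(l)}((y-Y_i)/h)$ are bounded by $Ch^{-3}$. Given $X$, the variance of the term is thus at most $Ch^{-6}n^{(b-1)/2}\int\mathsf q\Phi^2d\gamma$. Its squared truncation bias is at most $C\int\mathsf q\Phi^2\mathbf 1_{E^c}d\gamma$. After integration over $X$, the sum of these two bounds is at most

$$Ch^{-6}(1+J)\big(n^{(b-1)/2}+\pi(E^c)^{1/2}\big)\le Cn^{-c}.$$

For $W^{(2)}$, formula (2.4) gives

$$\sum_{i=0}^m|\omega_i|\le2^m\binom{N+m}m\le(2e(\nu+1))^m.$$

Choose $\tau$ so small that this is $O(n^{c/4})$. By Minkowski's inequality, in both cases

$$\mathbb E\big(\partial_y^l\tilde G(X,y)-\mathcal Tf(X)\big)^2=O(n^{-c/2}).$$

**Step 2: bias of the local linear weights.** By scaling, assume $|f|_s\le1$. Let $\mathbb E_x$ denote expectation for $X'\sim q(x,\cdot)\gamma$. If $s\le1$, then $|\mathcal Tf(x)-f(x)|\le\mathbb E_x\|X'-x\|^s$.

If $s>1$, let $v=x-\mathbb E_xX'$, so that $v_j=x_j/(1+z_j)$. Let $P_J$ be the projection on the first $J$ coordinates. Gaussian integration by parts gives

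$$\mathcal Tf(x)=\mathbb E_xf(X')+\langle P_Jv,\mathbb E_x\nabla f(X')\rangle.$$

Expand $f$ and $\nabla f$ at $x$. The linear terms leave only $-\langle\nabla f(x),v-P_Jv\rangle$. Since $\|v\|\le\mathbb E_x\|X'-x\|$, we obtain

$$|\mathcal Tf(x)-f(x)|\le\|x-P_Jx\|+2\,\mathbb E_x\|X'-x\|^s.$$

The vector $X'-X$ is centred Gaussian with second moment $O((\log n)^{1-\alpha})$. Also, for $s>1$, $\mathbb E\|X-P_JX\|^2\le C(\log n)^{2(1-\alpha)}$. In both cases $\|\mathcal Tf-f\|_\gamma\le Cr_n$.

**Step 3: bias of the balanced weights.** Again assume $|f|_s\le1$. We use Hermite expansions, as in [1, 3]. Write $f=\sum_{\mathbf i}f_{\mathbf i}H_{\mathbf i}$ in the orthonormal Hermite basis of $L^2(\gamma)$. Put $w_j=-\log\rho_j$ and $L_{\mathbf i}=\sum_ji_jw_j$. Then $z_j=1/(2\sinh w_j)$. Together with (6.1), this gives

$$\lambda_jw_j=\frac{w_j}{2t\sinh w_j}\le\frac1{2t},\qquad \sum_j\lambda_jw_j\le\frac{Cd}t.\tag{6.6}$$

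By Mehler's formula, $M_u$ multiplies $H_{\mathbf i}$ by $e^{-uL_{\mathbf i}}$. The right side of (2.4) is the probability of at most $m$ failures before the $N$-th success, when the success probability is $z$. So $\mathcal T$ multiplies $H_{\mathbf i}$ by

$$\mathbb P\big(\mathrm{Bin}(N+m,\,1-e^{-L_{\mathbf i}/N})\le m\big)\in[0,1].$$

The binomial mean is at most $2L_{\mathbf i}$. Put $L=m/11$, so that $L\asymp d$. If $L_{\mathbf i}\le L$, the multiplier is within $(2eL_{\mathbf i}/m)^m\le2^{-m}$ of one. Let $\Pi_L$ be the projection on the span of $\{H_{\mathbf i}:L_{\mathbf i}>L\}$. Then

$$\|\mathcal Tf-f\|_\gamma\le2^{-m}+\|\Pi_Lf\|_\gamma.$$

A Lipschitz function $F$ on $H$ has Gaussian Sobolev derivatives with $\sum_j(\partial_jF)^2\le[F]_1^2$ almost everywhere [4, Section 5.11]. Its coefficients satisfy $i_jF_{\mathbf i}^2=\lambda_j(\partial_jF)^2_{\mathbf i-\mathbf 1_j}$ for $i_j\ge1$, where $\mathbf 1_j$ is the $j$-th unit multi-index. Hence

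$$\|\Pi_LF\|_\gamma^2\le\frac1L\sum_j\lambda_jw_j\|\Pi_{L-w_j}\partial_jF\|_\gamma^2\le\frac{[F]_1^2}{2tL}.\tag{6.7}$$

*Case $s\le1$.* Put $\sigma=(td)^{-1/2}$ and $F(x)=\inf_{x'}\{f(x')+\sigma^{s-1}\|x-x'\|\}$. Then $|F-f|\le\sigma^s$ and $[F]_1\le\sigma^{s-1}$. By (6.7), $\|\Pi_Lf\|_\gamma\le C\sigma^s\asymp r_n^*$.

*Case $s>1$.* Use the first inequality of (6.7) with $F=f$. By (6.6), the indices with $w_j>L/2$ contribute $O(e^{-L/4})$. The others contribute at most $(2tL)^{-1}\sum_j\|\Pi_{L/2}\partial_jf\|_\gamma^2$.

Let $X,X'$ have law $\gamma$, with independent Gaussian coordinate pairs of correlation $e^{-2w_j/L}$. Then

$$\sum_j\|\Pi_{L/2}\partial_jf\|_\gamma^2\le2\sum_{j,\mathbf i}(1-e^{-2L_{\mathbf i}/L})(\partial_jf)_{\mathbf i}^2=\mathbb E\|\nabla f(X)-\nabla f(X')\|^2\le\big(\mathbb E\|X-X'\|^2\big)^{s-1}.$$

By (6.6), $\mathbb E\|X-X'\|^2\le4L^{-1}\sum\lambda_jw_j\le C/t$. Thus $\|\Pi_Lf\|_\gamma^2\le Ct^{-s}/d\asymp r_n^{*2}$. ∎

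### 6.5. Proof of Lemma 4.4

We shrink the second marginal of $M_1$ slightly. This shortens distances at first order, while it changes the log-density and the marginal law only at second order.

Choose $C_0\ge0$ with $\log k\ge\kappa_*\log n-C_0\ell_n$ for large $n$. For each integer $1\le K\le\sqrt{\ell_n}$, put

$$a=1-\kappa_*+\frac{C_0+K}{\ell_n},\qquad b=1-\frac K{\ell_n},\qquad t=t_2(b),\qquad \varepsilon=\frac{C_1K}{\ell_n},$$

where $C_1$ is fixed below. Draw $(X,X')$ from $M_1\,\gamma\otimes\gamma$. Obtain $X^K$ from $X'$ by multiplying by $1-\varepsilon$ the coordinates with $1\le z_j\le2$. The number of these coordinates is of order $d$. Let $q_K(x,\cdot)$ be the $\gamma$-density of $X^K$ given $X=x$.

On a modified coordinate, the mean contribution to $\log q_K(X,X^K)$ increases by
$$\tfrac12((1-\varepsilon)^2-1)-\log(1-\varepsilon)=O(\varepsilon^2).$$
The mean contribution to $\frac t2\|X-X^K\|^2$ becomes $z_j[(1-\varepsilon)(1-\rho_j)+\varepsilon^2/2]$, and $1-\rho_j\ge1/5$ there. Both contributions have bounded variance. So, for fixed $K$ and large $n$, with constants independent of $K$ and $C_1$,

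$$\mathbb E\log q_K(X,X^K)\le\log n-(K-C)\ell_n,\qquad \mathbb E\,\tfrac t2\|X-X^K\|^2\le\beta A_2d-(cC_1K-C)\ell_n,$$

and both variances are at most $C\ell_n^2$. By (2.2),

$$\tfrac t2R(a)^2=\beta A_2d\,\big((1-\kappa_*)b/a\big)^{\alpha-1}\ge\beta A_2d-C(C_0+K)\ell_n.$$

Fix $C_1$ so large that this exceeds the second mean by $K\ell_n$ for every $K\ge1$. Define

$$E_K=\big\{(x,x'):q_K(x,x')\le ne^{-\ell_n},\ \ n\gamma(\mathcal B(x,\|x-x'\|))\le ke^{-\ell_n}\big\}.$$

Chebyshev's inequality, and Lemma 4.1(b) with $y=K-1$, give for $K\ge2$

$$\limsup_n\mathbb P\big((X,X^K)\notin E_K\big)\le C/K^2.$$

Let $K(x)$ be the least $K$ for which $\int(q_K\mathbf 1_{E_K})(x,\cdot)\,d\gamma\ge1/2$. Let $W(x,\cdot)$ be that integrand, normalised to have integral one. If no such $K$ exists, set $K(x)=\infty$ and $W(x,\cdot)=0$. Markov's inequality gives $\limsup_n\mathbb P(K(X)>K)\le C/K^2$, which proves (i). The bound on $W$ and property (ii) follow from the definition of $E_K$.

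For (iii), note that for every $K_0$ the expectation is at most

$$2\sum_{K\le K_0}\mathbb E\big(f(X^K)-f(X)\big)^2+4|f|_0^2\,\mathbb P(K(X)>K_0).$$

It remains to show that each summand tends to zero. This is clear for bounded Lipschitz $f$, because $\mathbb E\|X^K-X\|^2\to0$. The squared $L^2(\gamma)$ norm of the density of $X^K$ is a product of $O(d)$ factors, each at most $(1-4\varepsilon^2)^{-1/2}$. For fixed $K$ it is therefore bounded in $n$. Bounded Lipschitz functions are dense in $L^4(\gamma)$, so the Cauchy–Schwarz inequality extends the convergence to every bounded Borel $f$. ∎

### 6.6. Proof of Lemma 4.5

We construct a random $f$ whose value at $X$ is independent of the responses.

Let $D=\lceil2\log n\rceil$. Let $\Psi=\psi*\psi$, where $\psi$ is smooth, even, supported in $[-\frac12,\frac12]$, and $\int\psi^2=1$. Let $F$ be the smooth centred stationary Gaussian field on $\mathbb R^D$ with covariance $\prod_j\Psi(v_j-v_j')$.

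Its spectral law has i.i.d. symmetric coordinates with all moments finite. The sixth moment of any unit projection of that law is thus bounded independently of $D$. It follows that, for $i=0,1,2$ and unit vectors $e,e'$,

$$\mathbb E\big(\partial_e^iF(v)-\partial_{e'}^iF(v')\big)^2\le C(|v-v'|^2+|e-e'|^2).$$

The Sudakov–Fernique inequality gives $\mathbb E\sup_{|v|\le1}\max_{i\le2}\|\nabla^iF(v)\|\le C\sqrt D$, with operator norms. Fix $C_2$ large and set

$$Z=\{v:\max_{i\le2}\|\nabla^iF(v)\|\ge C_2\sqrt D\}.$$

By stationarity, $\mathbb P(\operatorname{dist}(v,Z)\ge1)\ge3/4$ for each $v$. We remove $Z$ with a Lasry–Lions cutoff [17]:

$$\chi(v)=\sup_w\{\chi_0(w)-2|v-w|^2\},\qquad \chi_0(w)=\min(1,\operatorname{dist}(w,Z)^2).$$

Then $0\le\chi\le1$, $\chi=0$ on $Z$, and $\chi(v)=1$ if $\operatorname{dist}(v,Z)\ge1$. The value $\chi(v)$ depends only on $F$ within distance $2$ of $v$.

The function $\chi+2|v|^2$ is convex. The function $\chi-2|v|^2$ is concave, being the supremum over $w$ of the jointly concave function $(\chi_0(w)-|w|^2)-|w-2v|^2$. So $\nabla\chi$ exists and is $4$-Lipschitz. Since $0\le\chi\le1$, it is bounded by $3$ and vanishes on $Z$.

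Put $\tilde F=\chi F$. Both $\tilde F$ and $\nabla\tilde F$ are continuous and vanish on $Z$. Off $Z$ they are bounded by $C\sqrt D$, and $\nabla\tilde F$ is locally $C\sqrt D$-Lipschitz. Cutting a segment at its first and last points in $Z$ shows that the Lipschitz bound holds globally.

Let $\vartheta=\sqrt{\lambda_D}/10$ and $Px=(x_1,\dots,x_D)/\vartheta$. Define

$$f(x)=\begin{cases}c\,(\vartheta/\sqrt D)^s\max\{-1,\min(1,\tilde F(Px))\},&s\le1,\\ c\,\vartheta^sD^{-1/2}\,\tilde F(Px),&s>1.\end{cases}$$

For small $c$ we have $|f|_s\le1/2$ for every realisation. In both cases the prefactor is of order $r_n^*$. The law of $f(x)$ is symmetric, since $F\mapsto-F$ leaves $\chi$ unchanged. Also $\mathbb P(|F(Px)|\ge\frac12,\ \chi(Px)=1)\ge1/3$. So $f(x)$ has mean zero and variance at least $cr_n^{*2}$.

For each $i$ and each $j\le D$, the $j$-th coordinates of $PX$ and $PX_i$ differ by less than $5$ with probability at most $1/\sqrt{4\pi}<1/e$. So, with probability at least $1-ne^{-D}\ge1-1/n$, every $PX_i$ is at sup-distance at least $5$ from $PX$. Given such covariates, $f(X)$ is independent of $(f(X_i))_{i\le n}$, because $\Psi$ vanishes outside $(-1,1)$. It is therefore independent of all the responses. The Bayes mean squared error is at least $cr_n^{*2}$, and so is the worst-case mean squared error. ∎

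## 7. Conclusion and Perspectives

For Gaussian reference measures with polynomial spectrum, the value of the $k$ nearest responses in norm depends on whether the neighbours include typical curves. Such curves first appear near rank $n^{\kappa_*}$. This fixes both the jump in the minimax rate and, under (H1′), the exact condition for consistency. A single-index semi-metric leaves the remaining directions unconstrained, which gives a reason for using it that does not rely on the single-index model.

These results are asymptotic, and $\kappa_*$ is numerically small for Brownian motion, so they are not a finite-sample rule for choosing $k$. Our estimators use the reference measure $\gamma$. We have not treated an unknown covariance, smoothness above $2$, or the Hölder rates at $\kappa=\kappa_*$. It would also be of interest to compute the threshold for non-Hilbert norms.
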